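# Sharp Error Bounds for Utility Preference Robust Optimization: Logarithmic Dependence on the Lipschitz Modulus with Adapted Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study piecewise linear approximation of the utility preference robust optimization model whose ambiguity set consists of the normalized, nondecreasing, $L$-Lipschitz functions on $[a,b]$ that satisfy $m$ moment-type conditions. With $N$ evenly spaced breakpoints, the error bound of Guo and Xu (2021) is proportional to $L(b-a)/N$, and it needs Slater's condition unless the moment functions are step functions. We show that breakpoints adapted to the ambiguity set reduce the error in the optimal value to
$$O\Big(\frac{\Gamma}{N}\log\Big(2+\frac{\min\{L(b-a),N\}}{\Gamma}\Big)\Big),$$
once $N$ exceeds a constant multiple of $\Gamma$. Under Slater's condition, $\Gamma$ is one plus the total variation of the moment functions divided by the Slater margin. If linear combinations of the moment functions and constants change sign at most $\kappa\ge1$ times, one may take $\Gamma=(m+1)\kappa$ for any nonempty ambiguity set, without a constraint qualification. For $\Gamma\ge4$ and $L(b-a)\ge3$ we prove a matching worst-case lower bound, valid for every placement of the breakpoints. Under either hypothesis, the model over absolutely continuous utility functions with no Lipschitz restriction can be approximated within $O(\Gamma/N)$, using breakpoints that also depend on the decision problem.

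**keywords** Preference robust optimization; piecewise linear approximation; non-concave utility functions; one-sided approximation; sharp error bounds

## 1 Introduction

A finite questionnaire rarely determines a decision maker's utility function. Preference robust optimization (PRO) keeps all utility functions that agree with the answers and evaluates each decision by the least favourable of them. Armbruster and Delage (2015) develop this approach for pairwise comparisons of lotteries. Hu and Mehrotra (2015) treat a normalized utility function as a distribution function and express the elicited information by moment-type inequalities. Both works obtain linear programs when the utility functions are concave.

For non-concave utility functions, Guo and Xu (2021) restrict the ambiguity set to functions that are piecewise linear on a grid; see Guo et al. (2024) for the journal version. Theorem 4.2 of the 2021 paper states that, under Slater's condition and for sufficiently fine grids, the optimal value changes by at most
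$$\Big(1+\frac1{\hat\alpha}\Big[\sum_{j=1}^m \operatorname{Var}(\psi_j)^2\Big]^{1/2}\Big)L\beta. \tag{1.1}$$
Here $\psi_j$ are the moment functions, $\hat\alpha$ is a Slater margin, $L$ is the Lipschitz modulus and $\beta$ is the mesh size. Their statement has $|\psi_j(b)-\psi_j(a)|$ in place of the total variation $\operatorname{Var}(\psi_j)$. The two agree for monotone $\psi_j$, and their integration by parts yields the total variation in general. For step functions $\psi_j$ with jumps on the grid, their Corollary 4.1 gives $L\beta$ without Slater's condition.

The scheme has been extended to multistage models by Liu et al. (2021) and to several attributes by Wu et al. (2023). Wei et al. (2026) improve the constant in the underlying interpolation estimate. They and Zhang et al. (2026) also refine the breakpoints during elicitation. As far as we know, the available bounds for general nondecreasing Lipschitz utility functions all remain linear in $L$.

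This matters because $L$ is usually unknown, as Zhang et al. (2026) point out, so a cautious modeller will choose it large. The Slater margin is a second difficulty: it can only shrink as answers accumulate, and one statement of indifference eliminates it. Our contributions address both issues.

First, we show that with a suitably placed grid the dependence on $L(b-a)$ is logarithmic, and that it disappears once $L(b-a)$ exceeds the number of grid points (Theorem 4.2). The approximate model is exactly that of Guo and Xu, and one grid serves all decision problems that share the ambiguity set. This holds under Slater's condition for moment functions of bounded variation.

Second, the same theorem holds without Slater's condition when linear combinations of the moment functions and constants have a bounded number of sign changes. The bound then involves neither the right-hand sides of the moment conditions nor the size or smoothness of the moment functions.

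Third, we prove that the bound is optimal up to an absolute factor, jointly in $N$, $L(b-a)\ge3$ and the parameter $\Gamma\ge4$ of Assumption 2.2 (Theorem 5.1). Finally, under either hypothesis, we remove the Lipschitz restriction by letting the grid depend on the decision problem (Theorem 6.1).

The main idea is to approximate utility functions from one side rather than in the Hausdorff distance. Several ingredients are classical. Our rounding rule is a variant of the queueing recursion of Lindley (1952). The grid comes from a bisection of Calderón and Zygmund (1952) type, counted by the covering argument for the maximal function of Hardy and Littlewood (1930). The change of density in Section 4.1 is in the spirit of Lewis (1978) and Bourgain et al. (1989), and uses the theorem of John (1948) and Crofton's formula. Restoring feasibility by a convex combination follows Robinson (1975) and Guo and Xu (2021).

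Section 2 sets out the model, and Section 3 develops the rounding procedure. Upper and lower bounds are proved in Sections 4 and 5. Section 6 treats non-Lipschitz utility functions, and Section 7 lists what remains open.

## 2 The model and its moment-type conditions

Let $\mathscr U$ be the set of nondecreasing functions $u:[a,b]\to[0,1]$ with $u(a)=0$, $u(b)=1$ and Lipschitz modulus at most $L$. Put $\ell:=L(b-a)\ge1$. Given Lebesgue integrable functions $\psi_j:[a,b]\to\mathbb R$ and constants $c_j$, the ambiguity set is
$$\mathcal U:=\Big\{u\in\mathscr U:\int_a^b\psi_j\,du\le c_j,\ j=1,\dots,m\Big\}. \tag{2.1}$$
For a random vector $\xi$ with distribution $P$ and support $\Xi$, the model is
$$\vartheta:=\max_{x\in X}v(x),\qquad v(x):=\min_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))]. \tag{2.2}$$

**Assumption 2.1** *The set $\mathcal U$ is nonempty, $X$ is a nonempty compact subset of a Euclidean space, and $f:X\times\Xi\to[a,b]$ is continuous.*

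A *grid* is a finite set $T\subset[a,b]$ containing both endpoints. Its *cells* are the intervals between consecutive points, and $\beta_T$ is the largest cell length. A *step function on $T$* is constant on the interior of each cell.

Let $\mathcal U_T$ consist of the members of $\mathcal U$ that are affine on each cell. Replacing $\mathcal U$ by $\mathcal U_T$ in (2.2) defines $v_T$ and $\vartheta_T$, which are $+\infty$ if $\mathcal U_T$ is empty. Clearly $v_T\ge v$. Guo and Xu also require $u$ to be piecewise continuously differentiable. Their ambiguity set lies between $\mathcal U_T$ and $\mathcal U$, so our upper bounds apply to it too.

Write $\Psi=(\psi_1,\dots,\psi_m)$ and let $\operatorname{Var}(\Psi)$ be its pointwise total variation in the maximum norm. A function $g$ has *at most $\kappa$ sign changes* if there are no points $t_0<\dots<t_{\kappa+1}$ with $g(t_{i-1})g(t_i)<0$ for all $i$.

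**Assumption 2.2** *The number $\Gamma$ satisfies at least one of the following conditions.*

*(S) There are $u_0\in\mathscr U$ and $\alpha>0$ such that $\int\psi_j\,du_0\le c_j-\alpha$ for all $j$, and $1+\operatorname{Var}(\Psi)/\alpha\le\Gamma$.*

*(O) There is an integer $\kappa\ge1$ such that every linear combination of $1,\psi_1,\dots,\psi_m$ has at most $\kappa$ sign changes, and $(m+1)\kappa\le\Gamma$.*

**Example 2.1** Suppose $[a,b]$ is partitioned into $q$ intervals on each of which every $\psi_j$ is a polynomial of degree at most $r$. Then one may take $\kappa=q(r+1)$. In a pairwise comparison, $\psi_j$ is a difference of distribution functions. Thus (O) covers any consistent finite collection of preferences and indifferences between finitely supported, uniform or triangular lotteries.

Throughout, $\log$ denotes the logarithm to base 2. The substitution $t\mapsto L(t-a)$ preserves both assumptions, so in the proofs of Sections 3–5 we take $L=1$ and $[a,b]=[0,\ell]$.

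## 3 Approximation of the marginal utility

We replace the derivative $u'$ by a step function. Moving mass of $u'$ to the right lowers $u$, which is harmless in the minimization in (2.2). The difficulty is to do so while respecting the slope bound and nearly preserving the moments.

### 3.1 One-sided rounding

In the next lemma, $\sigma$ records the cost of carrying mass across each point.

**Lemma 3.1 (One-sided rounding)** *Let $\lambda,h,\theta,R>0$, let $\sigma$ be a finitely supported nonnegative measure on $(0,\lambda)$, and put $y:=2\sigma((0,\lambda))/\theta$. There is a set $S\subset(0,\lambda)$ with*
$$|S|\le 3y\log\Big(1+\frac{\lambda}{hy}\Big)+\frac Rh+1, \tag{3.1}$$
*the first term being zero if $y=0$, that has the following property. Take any grid on $[0,\lambda]$ containing $S$ and the support of $\sigma$, and any measurable $z:[0,\lambda]\to[0,1]$ with $\int z\le R$. Then there is a step function $\bar z$ on the grid, with values in $[0,1]$, such that $Q(\tau):=\int_0^\tau(z-\bar z)$ satisfies*
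$$Q(\lambda)=0,\qquad Q\ge-h,\qquad \int|Q|\,d\sigma\le2\theta\int_0^\lambda z. \tag{3.2}$$

**Proof.** *Step 1: the set $S$.* Call a compact interval $I$ *short* if $|I|\le h$. Call it *light* if
$$|I|\,\sigma(I')\le\theta|I'|\quad\text{for every compact interval } I'\supset I \text{ of } \mathbb R.$$
Starting from $[0,\lambda]$, repeatedly bisect each interval that is neither short nor light. Let $S$ consist of the bisection points and those points $\lambda-ih$, $1\le i\le\lceil R/h\rceil$, that lie in $(0,\lambda)$.

Each bisected interval of length $\rho=2^{-k}\lambda$ lies in a compact interval $I'$ with $|I'|<\rho\,\sigma(I')/\theta$. A minimal subfamily of these intervals $I'$ with the same union covers no point more than twice. The union therefore has length at most $\rho y$. Hence at most $\min\{2^k,y\}$ intervals of this length are bisected, and none is bisected unless $2^k<\lambda/h$.

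For $s\in[2^{k-1},2^k]$ we have $\min\{2^k,y\}\le\min\{2s,y\}\le3sy/(s+y)$. Integrating against $ds/(s\ln2)$ and summing over $k$ gives (3.1).

*Step 2: the rounding rule.* Let the cells be $I_k=[\tau_{k-1},\tau_k]$, and put $z_k:=\int_{I_k}z\le|I_k|$. Each cell is short or lies in a light interval, and each cell with $\tau_k>\lambda-R$ is short. Set $Q_0=0$ and
$$\bar z_k:=\begin{cases}\min\{|I_k|,\,Q_{k-1}+z_k\}&\text{if } I_k\text{ is short},\\ \min\{|I_k|,\,Q_{k-1}\}&\text{otherwise},\end{cases}\qquad Q_k:=Q_{k-1}+z_k-\bar z_k.$$
Define $\bar z:=\bar z_k/|I_k|$ on $I_k$. Then $Q(\tau_k)=Q_k\ge0$, and on $I_k$ we have $Q\ge Q_{k-1}-\bar z_k\ge-h$.

*Step 3: the cost.* Call $I_k$ *unfilled* if $\bar z_k<|I_k|$. For an unfilled cell, $Q_k=0$ if it is short and $Q_k=z_k$ otherwise. For a filled cell, $Q_k\le Q_{k-1}$.

For unfilled $I_k$, let $p_k$ be the sum of the $z_i$ over $I_k$ and the run of filled cells immediately following it. Then $\sum p_k\le\int z\le R$.

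Suppose $Q_j>0$. There is then a last unfilled cell $I_k$ with $k\le j$. It is not short, and
$$Q_j\le z_k,\qquad \tau_j-\tau_k=\sum_{k<i\le j}\bar z_i=\sum_{k\le i\le j}z_i-Q_j<p_k. \tag{3.3}$$
If $\tau_j=\lambda$, this gives $\tau_k>\lambda-R$, which would make $I_k$ short. Hence $Q(\lambda)=0$.

Now fix an unfilled cell $I_k$ that is not short, and a light interval $I\supset I_k$. Apply lightness with $I'=I\cup[\tau_k,\tau_k+p_k]$. By (3.3), the points $\tau_j$ associated with $I_k$ contribute to $\int|Q|\,d\sigma$ at most
$$z_k\,\sigma(I')\le\theta z_k\Big(1+\frac{p_k}{|I|}\Big)\le2\theta p_k,$$
because $z_k\le\min\{p_k,|I|\}$. Summing over $k$ completes the proof. $\square$

### 3.2 Rounding with control of the moments

To cover (S) and (O) together, we allow a change of density.

**Definition 3.1 (Frame)** *Let $R\ge2$ and $\Sigma\ge1$. An $(R,\Sigma)$-frame consists of an integrable function $\omega:[0,\ell]\to[1,\infty)$, a map $\gamma$ from $[0,\ell]$ into a finite-dimensional normed space, and a set $H\subset[0,\ell]$, such that:*

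*(a) $\operatorname{Var}(\gamma)\le\Sigma$;*

*(b) the function $\varphi:=1/\omega$ satisfies $|\varphi(s)-\varphi(t)|\le\|\gamma(s)-\gamma(t)\|$ for all $s,t$;*

*(c) $[0,\ell]$ can be partitioned into at most $\Sigma$ intervals, possibly single points, on each of which $\mathbb 1_H$ is constant.*

*We write $d\mu=\omega\,dt$ and*
$$\mathcal Z:=\Big\{w:\ 0\le w\le1,\ \int w\,dt\le2,\ \int|w-\mathbb 1_H|\,d\mu\le R\Big\}.$$

**Proposition 3.1** *Consider a frame with $\mathcal Z\ne\emptyset$. Let $\eta\in(0,1]$ and $M:=R\Sigma/\eta$. There are grids as listed below, independent of $w$, such that every $w\in\mathcal Z$ admits a step function $\bar w\ge0$ on the grid with*
$$\int\bar w\,d\mu=\int w\,d\mu,\qquad\Big\|\int\gamma\,(\bar w-w)\,d\mu\Big\|\le4\eta, \tag{3.4}$$
*and with the stated bounds on $\bar w$ and $\Delta(t):=\int_0^t(\bar w-w)\,ds$.*

*(i) Every grid $T$ containing a certain grid $T_0$ with $|T_0|\le3M$. Here $\bar w\le1$ and $|\Delta|\le4\eta+\beta_T/2$.*

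*(ii) A grid with at most $40M\log\big(2+\min\{\ell/(R\Sigma),1/\eta\}\big)$ points. Here $\bar w\le1$ and $\Delta\le5\eta$.*

*(iii) A grid with at most $7M$ points. Here $\bar w\le6/\eta$ and $\Delta\le5\eta$.*

**Proof.** Put $\theta:=\eta/R$. Grouping points $t$ according to the variation of $\gamma$ on $[0,t]$ partitions $[0,\ell]$ into at most $\lceil M\rceil$ intervals on which $\gamma$ oscillates by at most $\theta$. Refine by the partition in (c) and discard single points.

We obtain a grid $T_0=\{s_0<\dots<s_n\}$ with $n\le M+\Sigma\le2M$. On each $J_i=(s_{i-1},s_i)$, the oscillation of $\gamma$ is at most $\theta$ and $\mathbb 1_H$ is constant. Choose $r_i\in J_i$ at which $\varphi$ does not exceed its $\mu$-average over $J_i$. With $\gamma_i:=\gamma(r_i)$, $\varphi_i:=\varphi(r_i)$ and $\sigma_i:=\|\gamma_{i+1}-\gamma_i\|$, we have
$$\varphi_i\,\mu(J_i)\le|J_i|,\qquad|\varphi_{i+1}-\varphi_i|\le\sigma_i,\qquad\sum_{i<n}\sigma_i\le\Sigma. \tag{3.5}$$

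Each construction below preserves the $\mu$-mass of $w$ separately on $H$ and off $H$, and has $\bar w\le1$ on $H$. Consequently $\int|\bar w-\mathbb 1_H|\,d\mu\le R$ and $\int|\bar w-w|\,d\mu\le2R$. Each construction will also satisfy
$$\sum_{i<n}|D(s_i)|\,\sigma_i\le2\eta,\qquad\text{where } D(t):=\int_0^t(w-\bar w)\,d\mu. \tag{3.6}$$

Replacing $\gamma$ by $\gamma_i$ on each $J_i$ changes $\int\gamma(w-\bar w)\,d\mu$ by at most $2\theta R=2\eta$. Since $D(0)=D(\ell)=0$, summation by parts turns the resulting integral into $\sum_{i<n}D(s_i)(\gamma_i-\gamma_{i+1})$. Thus (3.6) implies (3.4). The same calculation for $\Delta(t)=\int_0^t\varphi(\bar w-w)\,d\mu$ gives
$$|\Delta(t)+\varphi_iD(t)|\le4\eta\qquad\text{for } t\in[s_{i-1},s_i]. \tag{3.7}$$

*Part (i).* Let $\bar w$ be the $\mu$-average of $w$ on each cell. Then $D$ vanishes on $T$, so (3.6) holds and $|\Delta|\le4\eta$ on $T$. The claim follows because $\Delta$ is 1-Lipschitz.

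*Part (ii).* Divide each $J_i\subset H$ into $\lceil|J_i|/\eta\rceil$ equal cells and use $\mu$-averages there. Since $\mathcal Z\ne\emptyset$ and $\omega\ge1$, the length of $H$ is at most $2+R\le2R$. This step therefore adds at most $2M$ points.

For $J_i$ outside $H$, let $J_i'$ be the subinterval ending at $s_i$ with
$$\mu(J_i')=\min\{\mu(J_i),\,3/\varphi_i\}.$$
For $w\in\mathcal Z$ we have $\varphi_i\int_{J_i}w\,d\mu\le\int_{J_i}w\,dt+\theta R\le3$. Replace $w$ on $J_i$ by the indicator $w^*$ of the subinterval ending at $s_i$ that has the same $\mu$-mass. Then $w^*$ is supported in $J_i'$, and
$$\int_{s_{i-1}}^t(w-w^*)\,d\mu\ge0\quad\text{for } t\in[s_{i-1},s_i],\quad\text{with equality at } t=s_i. \tag{3.8}$$

Next, group the intervals outside $H$ into blocks, from left to right. A block $B$ starts at the first unassigned such interval $J_i$, and we set $\phi_B:=\varphi_i$. It takes in consecutive intervals $J_k$ as long as they are outside $H$ and $\varphi_k\in[\phi_B/2,2\phi_B]$.

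If the last condition ends the block, then $\phi_B$ is at most twice the sum of the $\sigma_k$ over $J_k\in B$. By (c), there are at most $\Sigma$ other blocks, and $\phi_B\le1$. Therefore
$$\sum_B\phi_B\le3\Sigma. \tag{3.9}$$

On a block $B$, use the coordinate $\tau(t):=\mu\big([0,t]\cap\bigcup_{J_i\in B}J_i'\big)$, with range $[0,\lambda_B]$. Apply Lemma 3.1 with $h_B:=\eta/(2\phi_B)$, with $z$ equal to $w^*$ in this coordinate, and with $\sigma$ placing weight $\sigma_i$ at $\tau(s_i)$ for each $s_i$ interior to the block. As the grid, take $S$ together with all the points $\tau(s_i)$ of the block.

Define $\bar w:=\bar z\circ\tau$ on $J_i'$ and $\bar w:=0$ on $J_i\setminus J_i'$. This is a step function once we add the left endpoints of the $J_i'$ and the points corresponding to $S$.

By (3.2) and (3.8), $D$ vanishes at the ends of all blocks and of all cells in $H$. Within a block, $D(s_i)=Q(\tau(s_i))$ and $D(t)\ge Q(\tau(t))\ge-h_B$. The $\mu$-mass of $w$ outside $H$ is at most $R$, so (3.2) gives (3.6). As $\varphi_ih_B\le\eta$, (3.7) yields $\Delta\le5\eta$ on every block. The same bound holds on cells in $H$, because they have length at most $\eta$ and $D$ vanishes at their ends.

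It remains to count points. The numbers $y_B$ of Lemma 3.1 sum to at most $2M$. Moreover, by (3.5),
$$\sum_B\frac{\lambda_B}{h_B}\le\frac4\eta\sum_{J_i\not\subset H}\varphi_i\,\mu(J_i')\le\frac4\eta\min\{\ell,3n\}\le\frac4\eta\min\{\ell,6M\}.$$
The function $(y,s)\mapsto y\log(1+s/y)$ is concave and positively homogeneous, hence superadditive. It is also nondecreasing in both arguments. With $\zeta:=\min\{\ell/(R\Sigma),1/\eta\}$, the first terms of (3.1) thus sum to at most
$$6M\log(1+12\zeta)\le24M\log(2+\zeta).$$
By (3.9), the remaining terms of (3.1) sum to at most $6M+n$. All other points number at most $(n+1)+2M+n$. The total is at most $24M\log(2+\zeta)+15M$, as required.

*Part (iii).* Treat $H$ as in Part (ii). For $J_i$ outside $H$, add the point $\max\{s_{i-1},s_i-\eta\}$. Let $\bar w$ be constant on the last cell of $J_i$ and zero before it, with the same $\mu$-mass on $J_i$ as $w$. The grid has at most $2n+2M+1\le7M$ points. Also $D$ vanishes on $T_0$, so (3.6) holds.

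On the initial cell of $J_i$, if present, $\Delta$ is nonincreasing and hence at most $4\eta$. Every other cell has length at most $\eta$ and a right endpoint $t'$ with $D(t')=0$. On such a cell, $\Delta(t)\le\Delta(t')+\int_t^{t'}w\,ds\le5\eta$.

Finally, $\int\bar w\,dt\le2+4\eta\le6$, and $\bar w$ can exceed 1 only on cells of length $\eta$. Hence $\bar w\le6/\eta$. $\square$

## 4 Error bounds of the approximation

Rounding leaves a small violation of the moment conditions. Under (S), a Slater function can absorb it. We first construct a replacement for the Slater function under (O). Write $W:=\{u':u\in\mathcal U\}$, which is a convex, weak\* compact subset of $L^\infty$.

### 4.1 A substitute for Slater's condition

We use John's theorem in the following form; see John (1948) and Ball (1997). Let $K\subset\mathbb R^d$ be a convex body with the origin in its interior. After a linear change of coordinates, $K$ lies in the Euclidean unit ball and contains finitely many unit vectors $\nu_i$ such that
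$$\sum_ip_i\,\nu_i\nu_i^{T}=I\quad\text{for some } p_i>0,\qquad\text{and hence}\quad\sum_ip_i=d. \tag{4.1}$$
This is the theorem applied to the minimum-volume ellipsoid containing $K\cup(-K)$. The contact points belong to $K\cup(-K)$, and their signs do not affect (4.1).

**Lemma 4.1 (A frame from sign changes)** *Suppose (O) holds and some member of $W$ is bounded away from 0 and 1. Then there are $d\le m+1$ and a $(4d,\pi\kappa)$-frame, with $\gamma$ taking values in Euclidean $\mathbb R^d$, such that $e:=\omega\gamma$ has the following properties.*

*(a) Each $\psi_j$ is almost everywhere a linear combination of the components of $e$, and $\nu_0^Te\equiv1$ for some $\nu_0$ with $\|\nu_0\|\le1$.*

*(b) $W\subset\mathcal Z$, and every $y\in\mathbb R^d$ with $\|y\|\le1$ equals $\int e\,(\hat w-w)\,dt$ for some $\hat w\in W$ and $w\in\mathcal Z$.*

**Proof.** Choose a maximal subfamily of $1,\psi_1,\dots,\psi_m$ that contains 1 and is linearly independent in $L^1$. Let $V$ be its span and $d:=\dim V$. For $0\le w\le1$ and $g\in V$, with positive and negative parts $g_\pm\ge0$, define
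$$\Phi_w(g):=\int\big(wg_++(1-w)g_-\big)\,dt=\int gw\,dt+\int g_-\,dt,\qquad\rho(g):=\sup_{w\in W}\Phi_w(g).$$
The function $\rho$ is sublinear and at most $\|g\|_{L^1}$. By hypothesis, it is at least a positive multiple of $\|g\|_{L^1}$. Thus $K=\{\rho\le1\}$ is a convex body with the origin in its interior.

John's theorem provides a basis $e=(e_1,\dots,e_d)$ of $V$ and unit vectors $\nu_i$ satisfying (4.1), such that
$$\rho(\nu^Te)\ge\|\nu\|\quad\text{for all }\nu,\qquad\rho(g_i)\le1\quad\text{for } g_i:=\nu_i^Te. \tag{4.2}$$
Since $\rho(1)=1$, assertion (a) holds. Put $\omega:=\|e\|\ge1$ and $\gamma:=e/\omega$. Then $1/\omega=\nu_0^T\gamma$, which gives Definition 3.1(b).

To bound the variation of $\gamma$, take $t_0<\dots<t_k$ and a standard Gaussian vector $\nu$. The numbers $\nu^T\gamma(t_{i-1})$ and $\nu^T\gamma(t_i)$ have opposite signs with probability equal to the angle between $\gamma(t_{i-1})$ and $\gamma(t_i)$, divided by $\pi$. By (O), these probabilities sum to at most $\kappa$. Chords are no longer than arcs, so $\operatorname{Var}(\gamma)\le\pi\kappa$.

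Let $G_\pm:=\sum_ip_i(g_i)_\pm$ and $H:=\{G_+<G_-\}$. Note that $G_+-G_-\in V$. If $\kappa+2$ ordered points lay alternately inside and outside $H$, then $G_+-G_-$ plus a small positive constant would violate (O). Hence Definition 3.1(c) holds, with at most $\kappa+1\le\pi\kappa$ intervals.

By (4.1), $\omega^2=\sum_ip_ig_i^2\le\omega\sum_ip_i|g_i|$, so $\omega\le G_++G_-$. Considering $H$ and its complement separately, we get
$$\omega\,|w-\mathbb 1_H|\le2\big(wG_++(1-w)G_-\big).$$
Integration yields
$$\int|w-\mathbb 1_H|\,d\mu\le2\sum_ip_i\,\Phi_w(g_i). \tag{4.3}$$

The set $\{\int e(\hat w-w)\,dt:\hat w\in W,\ 0\le w\le1\}$ is compact and convex, with support function $\nu\mapsto\rho(\nu^Te)$. By (4.2), it contains the unit ball. If $y=\int e(\hat w-w)\,dt$ and $\|y\|\le1$, then
$$\Phi_w(g_i)=\Phi_{\hat w}(g_i)-\nu_i^Ty\le2,\qquad\int w\,dt=1-\nu_0^Ty\le2.$$
Thus $w\in\mathcal Z$ by (4.3). Taking $w=\hat w$ shows that $W\subset\mathcal Z$. $\square$

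### 4.2 Error bound on the ambiguity set

Let $\mathbb H$ denote the Hausdorff distance in the supremum norm. From now on $C:=21000$. We have not tried to optimize this constant.

**Theorem 4.1 (Approximation of the ambiguity set)** *Let $\mathcal U\ne\emptyset$, let Assumption 2.2 hold, and let $\epsilon\in(0,1]$.*

*(i) There is a grid $T_0$ with $|T_0|\le C\Gamma/\epsilon$ such that $\mathbb H(\mathcal U_T,\mathcal U)\le L\beta_T/2+\epsilon$ for every grid $T\supset T_0$.*

*(ii) There is a grid $T$ with*
$$|T|\le\frac{C\Gamma}{\epsilon}\log\Big(2+\min\Big\{\frac\ell\Gamma,\frac1\epsilon\Big\}\Big)$$
*such that every $u\in\mathcal U$ admits $u_T\in\mathcal U_T$ with $u_T\le u+\epsilon$ on $[a,b]$.*

*(iii) If $u_T$ may have Lipschitz modulus up to $78L/\epsilon$, all other requirements being unchanged, then the conclusion of (ii) holds with $|T|\le C\Gamma/\epsilon$.*

**Proof.** We prove the three parts together.

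*Step 1: the grid.* Under (S), use the $(2,\Gamma)$-frame given by $\omega=1$, $H=\emptyset$ and $\gamma=\Psi/\alpha$, with the maximum norm. Under (O), assume for now that some member of $W$ is bounded away from 0 and 1, and use Lemma 4.1.

In both cases $W\subset\mathcal Z$, and we may enlarge $\Sigma$ so that $R\Sigma=13\Gamma$. Put $\eta:=\epsilon/13$ and $\delta:=4\eta$, and take the grid from the corresponding part of Proposition 3.1. The bounds on its size follow from $M=169\Gamma/\epsilon$ and $2+13s\le(2+s)^3$ for $s\ge0$.

Let $\mathcal S$ be the set of step functions on this grid with values in $[0,1]$, or in $[0,6/\eta]$ for Part (iii). Fix $u\in\mathcal U$, and let $\bar w\in\mathcal S$ be the rounding of $w=u'$. We shall find $\tilde w\in\mathcal S$ with $\int\tilde w\,dt\le2$ such that
$$u_T(t):=\int_0^t\big((1-\delta)\bar w+\delta\tilde w\big)\,ds$$
satisfies $u_T(\ell)=1$ and the moment conditions. This suffices, because
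$$|u_T(t)-u(t)-(1-\delta)\Delta(t)|=\delta\,\Big|\int_0^t\tilde w\,ds-u(t)\Big|\le8\eta,$$
and the bounds on $\Delta$ in Proposition 3.1 then give all three assertions.

*Step 2: correction under (S).* Let $\tilde w$ be the rounding of $u_0'$. Here $\mu$ is Lebesgue measure, so (3.4) gives $\int\bar w\,dt=\int\tilde w\,dt=1$. It also gives
$$\int\psi_j\,du_T\le(1-\delta)c_j+\delta(c_j-\alpha)+\delta\alpha=c_j.$$

*Step 3: correction under (O).* Consider the compact convex set
$$Y:=\Big\{\int e\,(\hat w-\tilde w)\,dt:\ \hat w\in W,\ \tilde w\in\mathcal S\Big\}.$$
By Lemma 4.1(b) and (3.4), every point of the unit ball is within distance $\delta$ of $Y$. Comparing support functions shows that $Y$ contains the ball of radius $1-\delta$ about the origin.

The vector $y:=\int e(\bar w-w)\,dt$ has norm at most $\delta$. We may therefore choose $\hat w\in W$ and $\tilde w\in\mathcal S$ with
$$\int e\,(\hat w-\tilde w)\,dt=\frac{1-\delta}{\delta}\,y.$$
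Lemma 4.1(a) gives $\int\tilde w\,dt\le2$, and by construction
$$\int e\,\big((1-\delta)\bar w+\delta\tilde w\big)\,dt=\int e\,\big((1-\delta)w+\delta\hat w\big)\,dt.$$
Thus $u_T$ has the same total increment and the same moments as a member of $\mathcal U$.

*Step 4: removal of the extra hypothesis under (O).* If $\ell=1$, then $\mathcal U$ consists of one affine function and there is nothing to prove. Let $\ell>1$. For $r\in(0,1)$, replace $c_j$ by $(1-r)c_j+r\ell^{-1}\int\psi_j\,dt$. Condition (O) is unaffected. For each $u\in\mathcal U$, the new ambiguity set contains $u^r(t):=(1-r)u(t)+rt/\ell$, whose derivative is bounded away from 0 and 1.

Steps 1 and 3 provide grids $T^r$ whose size bound does not depend on $r$. Along some sequence $r\to0$, they converge to a grid $T$ that obeys the same bound.

Given $u\in\mathcal U$, the approximants of $u^r$ have uniformly bounded slopes. Along a subsequence they converge uniformly, and their derivatives converge weak\*. The limit is affine on every cell of $T$ and inherits the normalization, the slope bounds and the error estimate. It satisfies the original moment conditions because each $\psi_j$ is integrable. This proves (ii) and (iii).

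For (i), let $T_0$ be the limit of the grids $T_0^r$. Given $T\supset T_0$, apply the same argument to $T\cup T_0^r$, whose mesh size is at most $\beta_T$. $\square$

### 4.3 Error bound on the optimal value and the optimal solutions

Let $X^*$ and $X_T^*$ be the sets of maximizers of $v$ and $v_T$. Define the growth function and its generalized inverse by
$$\Lambda(\tau):=\inf\{\vartheta-v(x):x\in X,\ \operatorname{dist}(x,X^*)\ge\tau\},\qquad\Lambda^{-1}(\epsilon):=\sup\{\tau:\Lambda(\tau)\le\epsilon\}.$$

**Theorem 4.2 (Logarithmic error bound)** *Let $\mathcal U\ne\emptyset$, let Assumption 2.2 hold, and let $N$ be a positive integer with*
$$\epsilon_N:=\frac{C\,\Gamma}{N}\log\Big(2+\frac{\min\{L(b-a),N\}}{\Gamma}\Big)\le1.$$
*There is a grid $T$ with at most $N$ points, independent of $(X,f,P)$, such that $\mathcal U_T\ne\emptyset$ and the following hold for every $(X,f,P)$ satisfying Assumption 2.1.*

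*(i) $0\le v_T(x)-v(x)\le\epsilon_N$ for all $x\in X$. In particular, $0\le\vartheta_T-\vartheta\le\epsilon_N$.*

*(ii) Every $x\in X_T^*$ satisfies $v(x)\ge\vartheta-\epsilon_N$ and $\operatorname{dist}(x,X^*)\le\Lambda^{-1}(\epsilon_N)$.*

*The same conclusions hold for every refinement of $T$.*

**Proof.** Part (i). Apply Theorem 4.1(ii) with $\epsilon=\epsilon_N$. Since $1/\epsilon_N\le N/\Gamma$, the grid has at most $N$ points. Taking expectations in $u_T\le u+\epsilon_N$ and minimizing over $u\in\mathcal U$ gives $v_T\le v+\epsilon_N$. The inequality $v_T\ge v$ always holds, and refining the grid can only enlarge $\mathcal U_T$.

Part (ii). For $x\in X_T^*$ we have $v(x)\ge\vartheta_T-\epsilon_N\ge\vartheta-\epsilon_N$. Hence $\Lambda(\operatorname{dist}(x,X^*))\le\epsilon_N$. $\square$

**Remark 4.1**

(i) Under (S), take $\Gamma=1+\operatorname{Var}(\Psi)/\alpha$ and $\hat\alpha=\alpha/2$. On an even grid, (1.1) is then of order $\Gamma\ell/N$, up to a factor $\sqrt m$ arising from the choice of norm. Theorem 4.2 replaces the factor $\ell$ by a logarithm. For moderate $\ell$, (1.1) can still be numerically smaller, and it does not require a special grid.

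(ii) The placement of the grid is essential. Take vacuous moment conditions and $f\equiv b-1/L$, so that $\vartheta=0$. On an even grid with $N-1\le\ell$ cells, every admissible function is affine on the last cell, and so $\vartheta_T\ge1-(N-1)/\ell$. An error of at most $1/2$ thus requires more than $\ell/2$ evenly spaced points. In Theorem 4.2, the number of points needed for a given accuracy stays bounded as $\ell\to\infty$.

(iii) The theorem cannot be deduced from an estimate of $\mathbb H$. Take vacuous moment conditions and $\ell\ge2$. Inside a largest cell, choose an interval of length $\min\{\beta_T,2/L\}$. Some $u\in\mathcal U$ is flat on its first half and has slope $L$ on its second half. Hence $\mathbb H(\mathcal U_T,\mathcal U)\ge\min\{\ell/(N-1),2\}/8$ for every grid with $N$ points.

(iv) Under (O), the number of points must grow at least linearly in $\kappa$. On $[0,1]$ with $L=2$, take $\psi(t)=\cos(\kappa\pi t)$ and $c=-2\int\psi_-\,dt$. The only feasible derivative is $2\cdot\mathbb 1_{\{\psi<0\}}$, so $\mathcal U_T$ is empty unless $|T|\ge\kappa+2$.

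## 5 Sharpness of the error bound

The logarithm in Theorem 4.2 cannot be removed, even if the grid is chosen with full knowledge of the decision problem.

**Theorem 5.1 (Matching lower bound)** *Let $\Gamma\ge4$, $\ell\ge3$, and let $N\ge\Gamma$ be an integer. There is a model with $L(b-a)=\ell$ that satisfies Assumption 2.1 and (S), in which the $\psi_j$ are step functions, $X$ is an interval and $P$ is finitely supported, such that*
$$\vartheta_T-\vartheta\ge\frac{\Gamma}{4000\,N}\log\Big(2+\frac{\min\{\ell,N\}}{\Gamma}\Big)$$
*for every grid $T$ with at most $N$ points.*

**Proof.** Put $\zeta:=\min\{\ell,N\}/\Gamma$ and $G:=\Gamma\log(2+\zeta)/(1920N)$. For a lottery $Y$ with values in $[0,\ell]$, write $V(Y):=\min_{u\in\mathcal U}\mathbb E[u(Y)]$, and define $V_T(Y)$ likewise. Only grids with $\mathcal U_T\ne\emptyset$ need to be considered.

In Steps 1 and 2 we construct $\mathcal U$ so that each such grid with at most $N$ points admits a lottery $Y$ with
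$$V_T(Y)-V(Y)\ge G. \tag{5.1}$$
Step 3 then builds one decision problem that works for all grids.

*Step 1: the case $\zeta\ge2$.* Set $m:=\lfloor(\Gamma-1)/2\rfloor$, $J:=\lfloor\tfrac12\log(2\zeta)\rfloor\ge1$ and $n:=2^J$. Since $m4^J\le\min\{\ell,N\}$, we have
$$2mn\le\ell,\qquad mJn\le N,\qquad m\ge\Gamma/5,\qquad J\ge\tfrac14\log(2+\zeta). \tag{5.2}$$
Let $s_i:=1+i/2$ for $0\le i\le mn$, and $z_r:=s_{mn}+1+(m-r)/2$ for $1\le r\le m$. Then $z_m<\dots<z_1\le\ell-1/2$.

The lottery $A_r$ draws $i$ uniformly from $\{(r-1)n+1,\dots,rn\}$ and pays $s_{i-1}$ or $s_i$ with equal probability. The lottery $B_r$ is the equal mixture of $A_r$ and the sure outcome $z_r$. Define $\mathcal U$ by the conditions
$$\mathbb E[u(B_r)]\ge\tfrac12,\qquad r=1,\dots,m.$$
These have the form (2.1), with $c_r=0$ and $\psi_r=F_{B_r}-1/2$, where $F_{B_r}$ is the distribution function of $B_r$. The function $u_0(t)=\min\{t,1\}$ has margin $\alpha=1/2$, and $\operatorname{Var}(\Psi)\le m$. Hence (S) holds.

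Fix $T$. The intervals
$$Z_{ij}:=(s_i-2^{-j},\,s_i-2^{-j-1})\subset(s_{i-1},s_i),\qquad1\le i\le mn,\quad 1\le j\le J,$$
are disjoint. So for some pair $(r,j)$, the $n$ intervals $Z_{ij}$ with $(r-1)n<i\le rn$ contain at most $N/(mJ)$ grid points in total. At least $n/2$ of them contain at most $2N/(mJn)$ grid points each.

Choose a set $\mathcal I$ of $2^{j-1}\le n/2$ such indices. For each $i\in\mathcal I$ there is an interval $(y_i-\delta_i,y_i+\delta_i)\subset Z_{ij}$ free of grid points, with
$$\delta_i\ge\frac{2^{-j-2}}{1+2N/(mJn)}. \tag{5.3}$$

We now define a test function $u$ with $u(0)=0$. On $[0,s_{mn}]$, give it slope 1 on the intervals $[y_i,s_i]$, $i\in\mathcal I$, and slope 0 elsewhere. Then $p:=u(s_{mn})\le1/2$. The expectation $\mathbb E[u(A_k)]$ is 0 for $k<r$, lies in $[0,p]$ for $k=r$, and is $p$ for $k>r$.

Extend $u$ by linear interpolation through the values $u(z_k):=1-\mathbb E[u(A_k)]$ and $u(\ell):=1$. The first increment lies in $[0,1]$ and occurs over length 1. Each later increment lies in $[0,1/2]$ and occurs over length at least $1/2$. Thus $u\in\mathcal U$, with $\mathbb E[u(B_k)]=1/2$ for every $k$. By construction,
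$$2u(y_i)-u(s_{i-1})-u(s_i)=-(s_i-y_i),\qquad i\in\mathcal I. \tag{5.4}$$

Any $\tilde u\in\mathcal U_T$ has a constant slope $q\in[0,1]$ on $(y_i-\delta_i,y_i+\delta_i)$. Therefore $\tilde u(y_i)-\tilde u(s_{i-1})\ge q\delta_i$ and $\tilde u(s_i)-\tilde u(y_i)\le q\delta_i+(s_i-y_i)-\delta_i$. Subtracting gives
$$2\tilde u(y_i)-\tilde u(s_{i-1})-\tilde u(s_i)\ge-(s_i-y_i)+\delta_i. \tag{5.5}$$

Let $Y$ be obtained from $B_r$ by paying $y_i$ whenever an index $i\in\mathcal I$ is drawn. In $B_r$, each combination of an index and an endpoint has probability $1/(4n)$. Since $\mathbb E[\tilde u(B_r)]\ge\mathbb E[u(B_r)]$, relations (5.2)–(5.5) yield
$$\mathbb E[\tilde u(Y)]-\mathbb E[u(Y)]\ge\frac1{4n}\sum_{i\in\mathcal I}\delta_i\ge\frac{mJ}{32(mJn+2N)}\ge\frac{mJ}{96N}\ge G.$$
This proves (5.1).

*Step 2: the case $\zeta<2$.* Put $\delta:=(\Gamma-3)/(16N)\le1/16$. Let $\chi$ equal $\delta$ and $-\delta$ alternately on $4N$ equal half-open subintervals of $[1,2)$, and let it vanish elsewhere. Impose the single condition
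$$u(1)+\int\chi\,du\ge\tfrac12,$$
that is, $\psi=1/2-\mathbb 1_{[0,1)}-\chi$ and $c=0$. The function $u_0(t)=\min\{t,1\}$ again has margin $1/2$, and $\operatorname{Var}(\psi)\le1+8N\delta$. Hence (S) holds.

There is a feasible $u$ with $u(1)=1/2-\delta/2$. On $[1,2]$ it has slope $\mathbb 1_{\{\chi>0\}}$, and it gains the remaining $\delta/2$ on $[2,3]$.

On the other hand, the integral of $\chi$ over any interval is at most $\delta/(4N)$. Every $\tilde u\in\mathcal U_T$ therefore has $\int\chi\,d\tilde u\le\delta/4$, and so $\tilde u(1)\ge1/2-\delta/4$. For the sure outcome $Y=1$ we obtain
$$V_T(Y)-V(Y)\ge\frac\delta4\ge\frac{\Gamma}{256N}\ge G.$$

*Step 3: one decision problem for all grids.* Both $V$ and $V_T$ are 1-Lipschitz in the Kantorovich metric. Choose finitely supported lotteries $Y_1,\dots,Y_K$ forming a $G/100$-net of the distributions on $[0,\ell]$. By (5.1), every grid under consideration has an index $k$ with $V_T(Y_k)-V(Y_k)\ge0.98G$.

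Let $\xi_k$ follow $Y_k$ with probability $1/2$, equal $\ell$ with probability $(1-V(Y_k))/2$, and equal 0 otherwise. Then
$$V(\xi_k)=\tfrac12,\qquad V_T(\xi_k)=\tfrac12+\tfrac12\big(V_T(Y_k)-V(Y_k)\big).$$
Take $\xi=(\xi_1,\dots,\xi_K)$ with independent components, $X=[0,K]$, and
$$f(x,\xi):=\sum_{k=1}^K\big(1-|2x-2k+1|\big)_+\,\xi_k.$$
For $x\in[k-1,k]$ we have $0\le f(x,\xi)\le\xi_k$, and $f(k-1/2,\xi)=\xi_k$. Hence $\vartheta=1/2$ and $\vartheta_T\ge1/2+0.49G$, which proves the theorem. $\square$

Fix $\Gamma\ge4$. For $\ell\ge3$ and large $N$, Theorems 4.2 and 5.1 show that the worst-case error of the best $N$-point grid has exact order $N^{-1}\log(2+\min\{\ell,N\})$. Taking $\Gamma=4$ in Step 1 shows that a single pairwise comparison already forces the logarithm.

## 6 Extension: utility functions without a Lipschitz bound

Let $\mathscr U^\infty$ be the set of absolutely continuous nondecreasing functions $u$ with $u(a)=0$, $u(b)=1$ and every $\psi_ju'$ integrable. When the $\psi_j$ are bounded, it includes normalized power utilities with infinite marginal utility at $a$. Define $\mathcal U^\infty$, $\mathcal U_T^\infty$, $\vartheta^\infty$ and $\vartheta_T^\infty$ as in Section 2, using $\mathscr U^\infty$ in place of $\mathscr U$, with suprema and infima in (2.2).

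**Proposition 6.1** *Every $u\in\mathscr U^\infty$ is a uniform limit of Lipschitz continuous members of $\mathscr U^\infty$ that have exactly the same moments $\int\psi_j\,du$.*

The proof is in the appendix.

**Theorem 6.1 (Error bound without a Lipschitz restriction)** *Let Assumptions 2.1 and 2.2 hold with $\mathscr U^\infty$ and $\mathcal U^\infty$ in place of $\mathscr U$ and $\mathcal U$. For every integer $N\ge2C\Gamma$ there is a grid $T$ with at most $N$ points, which may depend on $(X,f,P)$, such that*
$$0\le\vartheta_T^\infty-\vartheta^\infty\le\frac{2C\,\Gamma}{N}.$$

**Proof.** Put $\epsilon:=C\Gamma/N$. For each Lipschitz continuous $u\in\mathcal U^\infty$, the set
$$\{x\in X:\ \mathbb E_P[u(f(x,\xi))]<\vartheta^\infty+\epsilon\}$$
is open in $X$. By Proposition 6.1, these sets cover $X$. Take a finite subcover, and let $L$ bound the moduli of the corresponding functions. Under (S), enlarge $L$ so that $\mathscr U$ contains a Slater function with the same margin, which Proposition 6.1 also provides.

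The model (2.2) with this $L$ satisfies Assumption 2.2 with the same $\Gamma$, and $\vartheta\le\vartheta^\infty+\epsilon$. Theorem 4.1(iii) gives a grid with at most $N$ points such that every $u\in\mathcal U$ admits $u_T\in\mathcal U_T^\infty$ with $u_T\le u+\epsilon$. Hence
$$\vartheta^\infty\le\vartheta_T^\infty\le\vartheta+\epsilon\le\vartheta^\infty+2\epsilon.\qquad\square$$

The absence of a logarithm is consistent with Theorem 5.1. In that theorem the approximating functions must obey the same finite slope bound as the original ones, and (5.5) uses this restriction.

## 7 Conclusion

With breakpoints adapted to the ambiguity set, the error of piecewise linear approximation depends only logarithmically on the Lipschitz modulus. This holds under Slater's condition with moment functions of bounded variation, and without any constraint qualification under the sign-change condition (O). Over the class described by Assumption 2.2, the rate is optimal up to an absolute constant when $\Gamma\ge4$ and $L(b-a)\ge3$.

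Several questions remain. The examples of Theorem 5.1 satisfy (S), and we do not know whether the factor $m+1$ in (O) is needed. Under (S), the grid of Theorem 4.2 is built explicitly from $\Psi$, $\alpha$ and $L$. Under (O), the construction uses John's ellipsoid and, in degenerate cases, a limiting argument, so we make no claim about the cost of computing it. Smaller constants and a numerical study of these grids would also be useful.

## Appendix A: Proof of Proposition 6.1

We truncate the derivative and correct the moments in a finite-dimensional space. Arguments of this kind are familiar in entropy-type moment problems; compare Borwein and Lewis (1991).

Let $w=u'$, $e=(1,\psi_1,\dots,\psi_m)$ and $F_k:=\{1/k\le w\le k\}$. The subspaces
$$S_k:=\Big\{\int_{F_k}e\,r\,dt:\ r\in L^\infty\Big\}\subset\mathbb R^{m+1}$$
increase with $k$, so they all equal $S_{k_0}$ from some index $k_0$ onward.

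Put $y_k:=\int e\,(w-k)_+\,dt$. By dominated convergence, $y_k$ is the limit of $\int_{F_i}e\,(w-k)_+\,dt$ as $i\to\infty$, and therefore belongs to $S_{k_0}$. Dominated convergence also gives $y_k\to0$.

A linear right inverse of the map defining $S_{k_0}$ now yields bounded functions $r_k$, supported on $F_{k_0}$, with $\int e\,r_k\,dt=y_k$ and $\|r_k\|_\infty\to0$. For large $k$, the function $w_k:=\min\{w,k\}+r_k$ is bounded and nonnegative, and it satisfies $\int e\,w_k\,dt=\int e\,w\,dt$. Since $w_k\to w$ in $L^1$, the functions $u_k(t):=\int_a^tw_k\,ds$ have the required properties. $\square$
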